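# NP-HARDNESS OF SIMULATING REAL AUTO-WISHART MODELS AND MATRIX NORMAL POSTERIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The auto-gamma model can be simulated by sandwiching, however strong its interactions are. We show that its matrix analogue, whose full conditionals are real Wishart distributions, is intractable in the worst case. Fix a matrix size $d\ge2$ and any admissible rational shape parameter. Unless NP = RP, no polynomial time algorithm gives approximate simulations, means or normalising constants, even for bipartite graphs of bounded degree and bounded parameters. The same holds for the posterior of the two precision matrices in the real matrix normal model, with standard Wishart priors and worst-case rational data of polynomial size. Without any complexity assumption, the Gibbs sampler can need exponential time in both settings. Yet each of these densities, taken with respect to the invariant measure, has only one stationary point, and a noise-free sandwich converges to it geometrically.

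**Keywords:** Auto-gamma model; conditional specification; coupling from the past; geodesic convexity; Gibbs sampling; Kronecker covariance; NP-hardness; Wishart distribution.

**AMS 2020 Mathematics Subject Classification:** 62H11, 62F15, 68Q17, 60J22.

## 1 Introduction

Møller (1999) applied coupling from the past (CFTP; Propp and Wilson (1996)) to the auto-gamma model, one of the conditionally specified models in the sense of Besag (1974). He proved that the lower and upper processes approach each other for all parameter values, and Wilson (2000) supplied a coupling under which they meet. Møller noted that his proof needs little more than full conditionals forming a scale family, with an inverse scale that increases with the other components. He ended by asking whether the approach can serve for other multivariate continuous distributions.

The natural candidate replaces the positive half-line by the cone of positive definite matrices, and the gamma distribution by the Wishart distribution. We call this the *auto-Wishart model*. With two sites it is in everyday use, as the posterior of the row and column precisions in the matrix normal model (Dawid (1981)). That posterior is usually explored by Gibbs sampling (Hoff (2011)), and more recently also by geodesic samplers (Simonis and Wells (2025)).

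What is known about optimisation suggests that the model should be easy. The matrix normal likelihood is geodesically log-concave (Wiesel (2012)). Maximising it is an instance of operator scaling (Améndola, Kohn, Reichenbach and Seigal (2021)), for which there are efficient algorithms (Garg, Gurvits, Oliveira and Wigderson (2020); Franks, Oliveira, Ramachandran and Walter (2021)). In the scalar case the same convexity is ordinary log-concavity in logarithmic coordinates, so general sampling methods such as those of Lovász and Vempala (2007) apply.

We prove that simulation nevertheless becomes NP-hard as soon as the components are real $2\times2$ matrices (Theorem 1). The Gibbs sampler can then be exponentially slow, and so can every CFTP algorithm built on it (Theorem 2). Both conclusions hold for the real matrix normal posterior with standard priors, where even the posterior means are NP-hard to approximate (Theorem 3). Thus, as far as efficient algorithms are concerned, Møller's question has a negative answer in its most natural case.

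Separations between optimisation and sampling are known in other settings. Talwar (2019) constructed families of functions for this purpose. For binary image restoration the mode is a minimum cut (Greig, Porteous and Seheult (1989)), while approximating the normalising constant is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum (2007)). Here the model is a standard conditionally conjugate one, and its density has no stationary point besides the mode.

The proof uses the quadratic program of Motzkin and Straus (1965), and the familiar device of enlarging a gadget of constant size until the distribution concentrates near the solutions of an optimisation problem (compare Sly and Sun (2014)). The new ingredient is the gadget (Lemma 1). It consists of two $2\times2$ matrices whose shape parameters cancel, and integrating them out creates an interaction of either sign between scalars. Its effect does not fade as the shape parameter grows. This is essential in Section 3, where the posterior degrees of freedom exceed the size of the whole construction.

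All our lower bounds concern worst-case parameters or data. They say nothing about typical data drawn from the matrix normal model.

## 2 Auto-Wishart models

Let $X=(X_1,\dots,X_k)$ consist of real positive definite $d\times d$ matrices, and let $\alpha>(d-1)/2$. The auto-Wishart distribution $\pi$ has Lebesgue density

$$f(x)\propto\prod_i(\det x_i)^{\alpha-(d+1)/2}\exp\Big(-\sum_i\operatorname{tr}(B_ix_i)-\sum_l c_l\operatorname{tr}(x_{i_l}M_lx_{j_l}M_l^T)\Big).\tag{1}$$

Here the $B_i$ are positive definite, the $M_l$ are real matrices, $c_l>0$ and $i_l\ne j_l$. The terms of the last sum are the *interactions*. Given the other components, $X_i$ is Wishart with shape $\alpha$ (that is, $2\alpha$ degrees of freedom) and inverse scale

$$\gamma_i(x)=B_i+\sum_{l:i_l=i}c_lM_lx_{j_l}M_l^T+\sum_{l:j_l=i}c_lM_l^Tx_{i_l}M_l.$$

This increases with $x$ in the Loewner order $\preceq$. For $d=1$ we recover the auto-gamma model.

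We first record that Møller's contraction argument survives when the noise is removed. For $c>0$ let $f_c$ be (1) with the exponent of the determinants replaced by $c$. Then $f_\alpha$ is the density with respect to the invariant measure on the cone, and $f_{\alpha-(d+1)/2}=f$ when this exponent is positive. Set $L_i(0)=0$, $U_i(0)=cB_i^{-1}$ and

$$L_i(t+1)=c\,\gamma_i(U(t))^{-1},\qquad U_i(t+1)=c\,\gamma_i(L(t))^{-1}.$$

**Proposition 1** *Suppose that $\gamma_i(U(0))\preceq(1+\lambda)B_i$ for all $i$, where $\lambda>0$. Then $f_c$ has exactly one stationary point $x^*$, and*

$$\big(1-(\lambda/(1+\lambda))^t\big)U_i(t)\preceq L_i(t)\preceq x_i^*\preceq U_i(t).$$

*Proof:* A maximum exists, since $f_c$ vanishes at the boundary and at infinity. Any stationary point solves $x_i=c\gamma_i(x)^{-1}$, so by induction it lies between $L(t)$ and $U(t)$. Also $U(t)\preceq U(0)$. If $L(t)\succeq(1-e)U(t)$, then

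$$\gamma_i(U(t))-\gamma_i(L(t))\preceq e\,(\gamma_i(U(t))-B_i)\preceq\frac{e\lambda}{1+\lambda}\gamma_i(U(t)).$$

Inversion gives the induction step, and uniqueness follows.

Let $Z$ be the expectation of $\exp(-\text{sum of the interactions})$ when the $X_i$ are independent Wishart with shape $\alpha$ and inverse scale $B_i$. Up to explicit factors this is the normalising constant of (1). For a fixed $\epsilon>0$ we consider three tasks, each to be achieved with probability at least $2/3$.

**(S)** For some coupling of the output with $X\sim\pi$, reproduce every diagonal entry $x$ of the matrices $X_i$ with error at most $\epsilon(1+x)$.

**(M)** Compute the mean $\bar x$ of every such entry with error at most $\epsilon(1+\bar x)$.

**(Z)** Compute $\log Z$ with error at most $\epsilon k$.

Task (S) asks for less than a perfect simulation with accuracy $\epsilon$ in Møller's sense.

### 2.1 Construction (auto-Wishart)

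Let $d=2$ and $h=1/\alpha$. Each site will be *left* or *right*, and each interaction will join a left site to a right site. Taking $M_l$ to be a matrix unit shows that any product of a diagonal entry at a left site and one at a right site is a permitted interaction. We use two building blocks.

A *link* with inputs $a,b>0$ consists of a left site $X$ and a right site $Y$. It has parameters $\rho\in[-1,1]$, $\eta\in(0,1/4]$ and $\zeta>0$. Its contribution to the exponent in (1) is $-\mathcal E$, where

$$\mathcal E=w\operatorname{tr}(XY)+\operatorname{tr}(XMYM^T)+aX_{11}+bY_{22}+h\zeta(\operatorname{tr}X+\operatorname{tr}Y),$$

$$M=\begin{pmatrix}0&\rho\\h\eta&0\end{pmatrix},\qquad w=1-h\eta\rho\ge\tfrac12 .$$

The input $a$ is a constant or a sum of traces of right sites. The input $b$ is a constant or a sum of traces of left sites. Integrating the link out leaves the factor

$$g_\rho(a,b)=\iint(\det X\det Y)^{\alpha-3/2}e^{-\mathcal E}\,dX\,dY.$$

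We use *positive*, *negative* and *neutral* links, whose first parameters are $\rho>0$, $-\rho$ and $0$.

A *reciprocal pair* consists of $L$ sites on one side, with sum of traces $s$, and $L$ sites on the other side, with sum of traces $\bar s$. Its contribution to the exponent is

$$-\sigma s\bar s-\beta(2\bar s+\xi^3s),\qquad \sigma=2L\alpha,$$

where $\beta,\xi>0$. By homogeneity, the determinant factors in (1) induce a multiple of the measure $(s\bar s)^{\sigma}\,d\log s\,d\log\bar s$. So $s\bar s$ is held close to 1 when $\sigma$ is large.

Now let $G$ be a cubic graph with $n$ vertices, adjacency matrix $A$ and independence number $\iota$. Give each vertex $v$ two reciprocal pairs $(s_v,\bar s_v)$ and $(t_v,\bar t_v)$, with $s_v,\bar t_v$ on the left and $\bar s_v,t_v$ on the right. Attach the following links, where $N$ is an integer and $\theta\in[1,1+\xi]$ is a constant.

| Type | Inputs $(a,b)$ | Copies of each |
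|---|---|---|
| positive | $(\theta,s_v)$ and $(t_v,\theta)$ | $N$ |
| positive | $(t_v,s_v)$ | $3N$ |
| negative | $(t_v,s_u)$, for every ordered pair of neighbours $u,v$ | $2N$ |
| neutral | $(\bar s_v,\theta)$ and $(\theta,\bar t_v)$ | $10N$ |

Each of $s_v,\bar s_v,t_v,\bar t_v$ is an input to exactly $10N$ links. Call the resulting model $\pi_G$, and write $Z(G)$ for its constant $Z$. One may take $\theta=1$ until Section 3. We shall show that the statistic

$$T=\sum_vT_v,\qquad T_v=(\bar s_v+\bar t_v)/2,$$

is close to $\iota$ under $\pi_G$.

### 2.2 Theoretical results (auto-Wishart)

Fix $\alpha_0>1/2$. All estimates below are uniform in $\alpha\ge\alpha_0$.

**Lemma 1** *There is a constant $C=C(\alpha_0)>0$ with the following property. Given $\xi>0$, there are rationals $\delta,\rho\in(0,1)$ such that, for every compact $K\subset(0,\infty)$, the estimates below hold for some rational $\eta$, all sufficiently small $\zeta$, all $\alpha\ge\alpha_0$ and suitable constants $c_{\alpha,\eta}>0$. Put $y=(ab)^{-1/2}$ and*

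$$\psi_\pm(a,b)=\frac1\delta\log\frac{(ab)^{1/4}g_{\pm\rho}(a,b)}{c_{\alpha,\eta}},$$

*and define $\psi_0$ in the same way from $g_0$. Then*

$$\psi_+,\ \psi_-,\ \psi_0\le C/\delta\qquad\text{for all }a,b>0,\tag{2}$$

$$\psi_+\le y+\xi,\quad\psi_-\le\xi,\quad|\psi_0|\le\xi\qquad\text{for }a,b\in K,\tag{3}$$

$$|\psi_\pm\mp y|\le\xi\qquad\text{for }a,b\in K\text{ with }y\le64.\tag{4}$$

*Proof:* For the moment let $\rho\in[-1,1]$ be arbitrary. Integration over $Y$ gives a constant times $\det(\Gamma+h\zeta I)^{-\alpha}$, where $\Gamma=wX+M^TXM+\operatorname{diag}(0,b)$. Since $w+h\eta\rho=1$, we have

$$\Gamma=\begin{pmatrix}wX_{11}+h^2\eta^2X_{22}&X_{12}\\X_{12}&wX_{22}+\rho^2X_{11}+b\end{pmatrix},$$

$$\det\Gamma=\det X+w(h\eta X_{22}-\rho X_{11})^2+b(wX_{11}+h^2\eta^2X_{22}).$$

Substitute $X_{11}=\tau u_1$, $X_{22}=\alpha\tau u_2/\eta$ and $\det X=\alpha\tau^2$. The measure $(\det X)^{-3/2}dX$ becomes a multiple of $(u_1u_2-\eta)^{-1/2}du_1\,du_2\,d\tau/\tau$, on positive variables with $u_1u_2>\eta$. Write $e_h(x)=(1+hx)^{-1/h}$ and $e_0(x)=e^{-x}$. Up to a factor depending only on $\alpha$ and $\eta$, the function $g_\rho(a,b)$ equals

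$$J=\int e^{-a\tau u_1-\zeta\tau(hu_1+u_2/\eta)}\,e_h(R+\zeta R')\,\frac{du_1\,du_2\,d\tau}{\tau\sqrt{u_1u_2-\eta}},\tag{5}$$

where

$$R=w(u_2-\rho u_1)^2+\frac{b(wu_1+h\eta u_2)}{\tau},\qquad R'=\frac{(w+h^2\eta^2)u_2}{\eta\tau}+\frac{h((w+\rho^2)\tau u_1+b+h\zeta)}{\tau^2}.$$

Formula (5) makes sense for every $h$ in the compact interval $[0,h_0]$, where $h_0=1/\alpha_0<2$.

Let $J_0$ be obtained from (5) by setting first $\zeta=0$ and then $\eta=0$. We have $e_h(x)=Ee^{-Vx}$, where $V$ is gamma with shape $1/h$ and mean 1 (and $V=1$ if $h=0$). Replacing $(u_1,u_2,\tau)$ by $(u_1/\sqrt{abV},\,u_2/\sqrt V,\,\tau\sqrt{bV/a})$ gives

$$J_0=E(V^{-1/2})\,(ab)^{-1/4}\iint e^{-u(\tau+1/\tau)}\,\omega(\rho yu)\,\frac{du\,d\tau}{\tau\sqrt u},\qquad\omega(z)=\int_0^\infty\frac{e^{-(x-z)^2}}{\sqrt x}\,dx.$$

The factor $E(V^{-1/2})$ is at least 1, and it is bounded because $h_0<2$. The measure $e^{-u(\tau+1/\tau)}du\,d\tau/(\tau\sqrt u)$ is finite, and after normalisation its first coordinate $U$ has finite mean. Hence

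$$J_0=j(h)\,(ab)^{-1/4}\,\Phi(\rho y),\qquad\Phi(z)=E\omega(zU)/\omega(0),\tag{6}$$

with $j(h)$ bounded away from 0 and $\infty$. We choose $c_{\alpha,\eta}$ so that $g_\rho/c_{\alpha,\eta}=J/j(h)$.

Next we bound (5). The function $e_h(x)$ increases in $h$ and decreases in $x$, and $R\ge\frac12((u_2-\rho u_1)^2+bu_1/\tau)$. Put $x=u_2-\eta/u_1$. The integral of a product of two symmetric decreasing functions does not increase when one of them is translated. So the integral over $u_2$ in (5) is at most

$$\frac{e^{-a\tau u_1}}{\tau\sqrt{u_1}}\int_{-\infty}^\infty|x|^{-1/2}\,e_{h_0}\Big(\frac{x^2+bu_1/\tau}{2}\Big)dx.\tag{7}$$

By the scaling used for $J_0$, the integral of (7) over $(u_1,\tau)$ is a finite constant times $(ab)^{-1/4}$. This proves (2), with $C$ independent of $\rho$, $\eta$ and $\zeta$.

For fixed $(u_1,\tau)$ the integral over $x>0$ is continuous in the parameters, since its integrand is locally dominated by a multiple of $x^{-1/2}(1+x)^{-2\alpha_0}$. We may then use dominated convergence with (7). It shows that at $\zeta=0$ the integral $J$ is jointly continuous in $(\eta,h,a,b)$, including $\eta=0$. It also shows that for fixed $\eta>0$ the integral is jointly continuous in $(\zeta,h,a,b)$, including $\zeta=0$. Therefore

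$$J/J_0\to1\quad\text{uniformly on }[0,h_0]\times K^2,\text{ as first }\zeta\to0\text{ and then }\eta\to0.\tag{8}$$

It remains to examine $\Phi$. Clearly $\omega(z)\le\omega(0)$ for $z\le0$. The derivative $\omega'$ is bounded, and for $z\ge0$,

$$\omega'(z)=\int_0^\infty\frac{2(x-z)e^{-(x-z)^2}}{\sqrt x}\,dx\le\int_z^\infty2\sqrt{x-z}\,e^{-(x-z)^2}dx=\omega'(0).$$

So $\Phi(0)=1$ and $\kappa=\Phi'(0)>0$. Moreover $\Phi(z)\le1+\kappa z$ for $z\ge0$, and $\Phi(z)\le1$ for $z\le0$. Choose rationals with $(1-\delta)\delta\le\kappa\rho\le\delta$, where $\delta$ is so small that $\rho<1$ and

$$|\delta^{-1}\log\Phi(\pm\rho y)\mp y|\le\xi/2,\qquad0\le y\le64.$$

Then (3) and (4) follow from (6) and (8).

The links are arranged to produce the quadratic function

$$F(r,r')=\sum_v(r_v+r_v'+3r_vr_v'-2r_v^2-2r_v'^2)-2r^TAr',\qquad r,r'\in[0,\infty)^n.$$

**Lemma 2** *The maximum of $F$ is $\iota$. If $F(r,r')\ge\iota-\Delta$, then $\mu=(r+r')/2$ and $\nu=(r-r')/2$ satisfy*

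$$\Big|\sum_v\mu_v-\iota\Big|\le\sqrt{n\Delta},\qquad\mu^TA\mu\le\Delta,\qquad|\nu|^2\le\Delta,\qquad\big||\mu|^2-\iota\big|\le2\sqrt{n\Delta}+\Delta.$$

*Proof:* Let $S=\sum_v\mu_v$ and $F_1=2S-\mu^T(I+A)\mu$. Expanding,

$$F=F_1-\mu^TA\mu-(7|\nu|^2-2\nu^TA\nu)\le F_1-\mu^TA\mu-|\nu|^2.$$

The theorem of Motzkin and Straus (1965) states that $\mu^T(I+A)\mu\ge S^2/\iota$ for $\mu\ge0$. Hence $\iota-F_1\ge(S-\iota)^2/\iota$. This gives $F\le\iota$ and the first three bounds. The fourth follows from

$$|\mu|^2-\iota=2(S-\iota)+(\iota-F_1)-\mu^TA\mu.$$

Finally, $F=\iota$ when $r=r'$ is the indicator of a maximum independent set.

We now fix the parameters. Let $\xi$ be a small rational, and let $\varphi(z)=z-1-\log z\ge0$. Constants implied by $O(\cdot)$ in the rest of Section 2.2 are absolute.

First take $\delta$ and $\rho$ from Lemma 1. Then take a compact interval $K\supseteq[\xi^2/2,\,2\xi^{-2}]$ so large that

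$$\bar s+\xi^3s/2+\varphi(s\bar s)\ge37C/\delta+1\qquad\text{for }(s,\bar s)\notin K^2.\tag{9}$$

This is possible because a bound on the left side bounds $s$ and $\bar s$ from above and $s\bar s$ from below. Next take rational $\eta$ and $\zeta$ from Lemma 1. Take $N$ with $N\delta\ge\xi^{-2}$, and set $\beta=N\delta$. Finally take $L$ large, as required in the next proof. Since $\sigma\ge L$, none of these choices depends on $\alpha\ge\alpha_0$ or on $G$.

Call a vertex $v$ *regular* if its four variables lie in $K$ and

$$|s_v\bar s_v-1|\le\xi,\qquad|t_v\bar t_v-1|\le\xi,\qquad s_v^{-1}+t_v^{-1}\le64.$$

Put $(r_v,r_v')=(s_v^{-1/2},t_v^{-1/2})$ for regular $v$, and $(r_v,r_v')=(0,0)$ otherwise. Define the *defect*

$$\Delta=\iota-F(r,r')+\frac14\sum_{v\text{ irregular}}T_v\ \ge0.$$

**Proposition 2** *For small $\xi$, with the parameters chosen as above, every $\alpha\ge\alpha_0$ and every cubic graph $G$ satisfy*

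$$E_{\pi_G}e^{\beta\Delta}\le e^{O(\xi)\beta n},\qquad\log Z(G)=nz_\alpha+\beta\,(\iota+O(\xi)n),\tag{10}$$

*where $z_\alpha$ does not depend on $G$. Consequently $E|T-\iota|=O(\sqrt\xi)n$, and with probability at least $1-e^{-n}$,*

$$\Delta=O(\xi)n\quad\text{and}\quad|T-\iota|=O(\sqrt\xi)n.\tag{11}$$

*Proof:* Integrate out the links. With respect to Lebesgue measure for their logarithms, the $4n$ scalars have density proportional to $e^{\beta H}$, where

$$H=\sum_vH_v+2\sum_{u,v}A_{uv}\psi_-(t_v,s_u),\qquad H_v=\Psi_v+\Pi(s_v,\bar s_v)+\Pi(t_v,\bar t_v),$$

$$\Psi_v=\psi_+(\theta,s_v)+\psi_+(t_v,\theta)+3\psi_+(t_v,s_v)+10\psi_0(\bar s_v,\theta)+10\psi_0(\theta,\bar t_v),$$

$$\Pi(s,\bar s)=-2\bar s-\xi^3s-\frac5{2\delta}\log z-\Lambda\varphi(z),\qquad z=s\bar s,\quad\Lambda=\sigma/\beta.$$

The logarithmic term collects the factors $(ab)^{-1/4}$. Furthermore, $Z(G)$ equals $\int e^{\beta H}$ times the $n$th power of a constant that does not depend on $G$.

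We start with an upper bound for $H$. For large $L$ we have $\Lambda\ge4$ and $-(5/2\delta)\log z\le\xi+\Lambda\varphi(z)/2$ for all $z>0$. Let $W_v$ be the sum of $\xi\bar s+\xi^3s/2+\Lambda\varphi(z)/4$ over the two pairs at $v$. Then

$$H_v+W_v\le\Psi_v+2\xi-\sum_{\text{pairs at }v}\big((2-\xi)\bar s+\xi^3s/2+\Lambda\varphi(z)/4\big).\tag{12}$$

There are three cases.

(a) If $v$ is regular, then (3) and (12) give

$$H_v+W_v\le r_v+r_v'+3r_vr_v'-2r_v^2-2r_v'^2+O(\xi).$$

(b) If $v$ is irregular but its four variables lie in $K$, then $H_v+W_v\le-T_v/4+O(\xi)$. To see this, put $q=s_v^{-1}+t_v^{-1}$, so that $\Psi_v\le\sqrt{2q}+3q/2+25\xi$ by (3). If $|z-1|>\xi$ for one of the pairs, the claim holds for large $L$, since $q$ is bounded on $K$. Otherwise $q>64$, and for small $\xi$,

$$(2-\xi-\tfrac18)(\bar s_v+\bar t_v)\ge7q/4\ge\sqrt{2q}+3q/2.$$

(c) If a variable at $v$ lies outside $K$, then $\Psi_v\le25C/\delta$ by (2). So (9) and (12) give $H_v+W_v\le-T_v/4-12C/\delta$.

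Now consider a term $\psi_-(t_v,s_u)$. If neither $u$ nor $v$ is in case (c), it is at most $-r_ur_v'+\xi$, by (4) when both vertices are regular and by (3) otherwise. In the remaining case $r_ur_v'=0$ and the term is at most $C/\delta$. Each vertex occurs in six such terms, each with coefficient 2, so these terms are paid for by (c). Altogether,

$$H+\Delta\le\iota+O(\xi)n-\sum_vW_v.$$

Since $\beta\ge1$ and $e^{-\xi z/s}\le s/(\xi z)$, each pair contributes to $\int\exp(-\beta\sum_vW_v)$ a factor of at most

$$\iint e^{-\xi z/s-\xi^3s/2-\sigma\varphi(z)/4}\,\frac{ds\,dz}{sz}\le\frac2{\xi^4}\int_0^\infty z^{-2}e^{-\sigma\varphi(z)/4}dz=O(\xi^{-4}\sigma^{-1/2}).$$

The last step is Stirling's formula, valid for $\sigma\ge8$. As $\log(1/\xi)\le\xi\beta$, we conclude that

$$\int e^{\beta(H+\Delta)}\le\sigma^{-n}e^{\beta(\iota+O(\xi)n)}.\tag{13}$$

For the lower bound fix a maximum independent set. Let $s_v^0=1$ on this set and $s_v^0=\xi^{-2}$ off it. Restrict both pairs at $v$ to

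$$|\log(s/s_v^0)|\le\xi,\qquad|\log z|\le\sigma^{-1/2}.$$

On this region $\Lambda\varphi(z)\le1/\beta\le\xi$ and $\xi^3s=O(\xi)$. For large $L$ we also have $(5/2\delta)|\log z|\le\xi$, and every vertex is regular. By (3) and (4), $H\ge F(r,r')-O(\xi)n\ge\iota-O(\xi)n$ there. The region has volume $(4\xi\sigma^{-1/2})^{2n}$, so

$$\int e^{\beta H}\ge\sigma^{-n}e^{\beta(\iota-O(\xi)n)}.\tag{14}$$

The powers of $\sigma$ in (13) and (14) agree, and $\Delta\ge0$, so (10) follows.

By Jensen's inequality $E\Delta=O(\xi)n$. By Markov's inequality $\Delta=O(\xi)n$ outside an event of probability $e^{-\xi\beta n}\le e^{-n}$. Finally, $T_v=\mu_v^2+\nu_v^2+O(\xi)$ at regular vertices, so Lemma 2 gives

$$|T-\iota|\le2\sqrt{n\Delta}+6\Delta+O(\xi)n.$$

This proves the statements about $T$.

Call a class of models (1) *bounded* if $d$ and $\alpha$ are fixed, the $B_i$, $c_l$ and $M_l$ are rational and come from a fixed finite set, and every site occurs in a bounded number of interactions.

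**Theorem 1** *Let $d\ge2$, and let $\alpha>(d-1)/2$ be rational. There are $\epsilon>0$ and a bounded class of bipartite auto-Wishart models for which none of (S), (M) and (Z) can be done in randomised polynomial time, unless NP = RP.*

*Proof:* There is a constant $\gamma>0$ such that it is NP-hard to estimate the independence number of a cubic graph on $n$ vertices within $\gamma n$ (Alimonti and Kann (2000); for an explicit gap see Chlebík and Chlebíková (2006)). Let $d=2$, $\alpha_0=\alpha$ and $\theta=1$. Choose $\xi$ so that the errors $O(\xi)n$ and $O(\sqrt\xi)n$ in Proposition 2 are at most $\gamma n/4$. The models $\pi_G$ form a bounded class, and $k$ is a constant multiple of $n$.

The statistic $2T$ is a sum of $4Ln$ diagonal entries. So if $\epsilon$ is small enough, a solution of (S) or (M) estimates $\iota$ within $\gamma n$ with probability at least $2/3-e^{-n}$.

For (Z), let $G_0$ be a bipartite cubic graph on $n\ge6$ vertices, which has independence number $n/2$. By (10), the quantity $n/2+\beta^{-1}\log(Z(G)/Z(G_0))$ is within $\gamma n/2$ of $\iota$. For small $\epsilon$, solutions of (Z) for $G$ and $G_0$ therefore estimate $\iota$ within $\gamma n$.

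Success probabilities can be amplified by taking medians. In each case a polynomial time algorithm gives NP $\subseteq$ BPP, which implies NP = RP.

For $d>2$ replace $B_i$ by $B_i\oplus I$ and $M_l$ by $M_l\oplus0$. The leading $2\times2$ blocks then follow $\pi_G$, and $Z$ is unchanged.

Call a Markov chain for a bipartite model *one-sided* if it preserves $\pi$ and every step changes only left sites or only right sites. This covers single-site Gibbs sampling in any order, single-site Metropolis–Hastings algorithms, and two-block Gibbs sampling.

**Theorem 2** *For $d$ and $\alpha$ as in Theorem 1 there are $\epsilon>0$ and a bounded class of bipartite models, with arbitrarily large $k$, such that the following holds. Every one-sided chain has an initial distribution from which its total variation distance to $\pi$ exceeds $1/4$ for $e^{\epsilon k}$ steps. Under any coupling of such a chain, all initial states coalesce within $e^{\epsilon k}$ steps with probability at most $e^{-\epsilon k}$.*

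*Proof:* As before we may take $d=2$. By Friedman (2008) there are arbitrarily large cubic graphs whose eigenvalues, apart from the largest, have modulus at most $2.9$. Let $G$ be the bipartite double cover of such a graph, and let $\chi_v=\pm1$ mark its two vertex classes. Then $\iota=n/2$, and with $S=\sum_v\mu_v$,

$$\mu^TA\mu\ge\frac{3S^2}n-\frac{3(\chi^T\mu)^2}n-2.9\Big(|\mu|^2-\frac{S^2}n\Big).$$

On the event $\Omega$ in (11), Lemma 2 shows that $S$ and $|\mu|^2$ are $n/2+O(\sqrt\xi)n$, and that $\mu^TA\mu=O(\xi)n$. Hence

$$3(\chi^T\mu)^2\ge\big(\tfrac1{40}-O(\sqrt\xi)\big)n^2.$$

Consider $O_1=\sum_v\chi_v\sqrt{\bar t_v}$, which depends only on left sites, and $O_2=\sum_v\chi_v\sqrt{\bar s_v}$, which depends only on right sites. On $\Omega$ both equal $\chi^T\mu+O(\sqrt\xi)n$. Indeed, by the Cauchy–Schwarz inequality, both $\sum_v|\nu_v|$ and the contribution of the irregular vertices are $O(\sqrt{n\Delta})$. So for small $\xi$, $O_1$ and $O_2$ have the same non-zero sign on $\Omega$.

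A one-sided step leaves one of $O_1$ and $O_2$ unchanged. Therefore the sign of $O_1$ cannot change while the chain stays in $\Omega$. The automorphism of $G$ that exchanges the two classes shows that each sign has probability $1/2$ under $\pi_G$.

Start the chain from $\pi_G$ conditioned on one sign. Its law is at most $2\pi_G$ at all times, so the sign changes within $t$ steps with probability at most $2(t+1)e^{-n}$. The distance to $\pi_G$ is thus at least $1/2-2(t+1)e^{-n}$. Two chains started in this way from opposite signs meet within $t$ steps with probability at most $4(t+1)e^{-n}$. Since $k$ is proportional to $n$, the theorem follows.

### 2.3 Comments (auto-Wishart)

(i) The matrix version of Møller's update is $\gamma_i^{-1/2}W\gamma_i^{-1/2}$, with $W$ a standard Wishart matrix. If $W$ is replaced by a multiple of the identity, this decreases in $\gamma_i$ and we obtain Proposition 1. For general $W$ it is not monotone. Theorem 2 shows that no other coupling of the Gibbs sampler gives an algorithm that is efficient for all parameters.

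(ii) By Prékopa's theorem, integrating out sites of an auto-gamma model leaves a density that is log-concave in logarithmic coordinates. A positive link instead contributes approximately $-x/4+\delta e^{-x/2}$ to the log density, where $x=\log(ab)$, and this is convex in $x$. The effect comes from the inequality $\omega'(0)>0$ in Lemma 1. It reflects the volume of the cone, and this is why it does not show up among the stationary points of the joint density.

## 3 The matrix normal model

Let $D_1,\dots,D_m$ be independent real $p\times p$ matrices from the centred matrix normal distribution with row precision $P$ and column precision $Q$. The likelihood is proportional to

$$(\det P\det Q)^{mp/2}\exp\Big(-\frac12\sum_l\operatorname{tr}(PD_lQD_l^T)\Big).$$

Fix an integer $j_0\ge0$. A priori, let $P$ and $Q$ be independent Wishart with $p+j_0$ degrees of freedom and identity scale matrix. The posterior is then (1) with

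$$k=2,\qquad d=p,\qquad B_1=B_2=I/2,\qquad\alpha=(p+j_0+mp)/2.\tag{15}$$

The marginal likelihood is $Z$ times a factor depending only on $p$, $m$ and $j_0$.

### 3.1 Construction (matrix normal)

Fix the parameters of Section 2 with $\alpha_0=1$. The model $\pi_G$ has equally many left and right sites. Neither this number nor the number of interactions depends on $\alpha$. Let $p$ be twice the number of left sites, and let $m$ be four times the number of interactions. Both are proportional to $n$. Define $\alpha$ by (15), and build $\pi_G$ with this value.

For the constant input take $\theta=h\zeta(\ell^2-1)$, where $\ell$ is the smallest positive integer for which $\theta\ge1$. Then $\theta\le1+O(\sqrt\zeta)\le1+\xi$, provided $\zeta$ was chosen small enough. A link site with constant input has $B_i=h\zeta\operatorname{diag}(\ell^2,1)$ or $B_i=h\zeta\operatorname{diag}(1,\ell^2)$, and every other $B_i$ is a multiple of $I$. So always $B_i=b_iC_i^2$, with $b_i>0$ rational and $C_i$ a diagonal matrix of positive integers.

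Index the $2\times2$ blocks of rows by the left sites, and the $2\times2$ blocks of columns by the right sites. Consider an interaction $c\operatorname{tr}(x_iMx_j M^T)$, with $i$ left and $j$ right. By Lagrange's four-square theorem we can write

$$\frac c{2b_ib_j}=q_1^2+q_2^2+q_3^2+q_4^2$$

with rational $q_e$. For $e=1,\dots,4$ include one observation, equal to $q_eC_i^{-1}MC_j^{-1}$ in block $(i,j)$ and zero elsewhere. All numerators and denominators are bounded by a polynomial in $p$, so the data can be found in polynomial time.

### 3.2 Theoretical results (matrix normal)

**Proposition 3** *Let $P_{ii}$ and $Q_{jj}$ be the diagonal blocks of $P$ and $Q$. Under the posterior for these data, the matrices*

$$X_i=\frac{C_i^{-1}P_{ii}C_i^{-1}}{2b_i}\quad(i\text{ left}),\qquad X_j=\frac{C_j^{-1}Q_{jj}C_j^{-1}}{2b_j}\quad(j\text{ right})$$

*follow $\pi_G$. Moreover $Z=Z(G)$.*

*Proof:* The posterior is the law of two independent Wishart matrices with shape $\alpha$ and inverse scale $I/2$, reweighted by $\exp(-\frac12\sum_l\operatorname{tr}(PD_lQD_l^T))$. Before reweighting, the diagonal blocks are independent Wishart with the same shape (Muirhead (1982, Section 3.2)). Hence the $X_i$ are independent Wishart with shape $\alpha$ and inverse scale $B_i$. The four observations attached to an interaction contribute exactly $-c\operatorname{tr}(X_iMX_jM^T)$ to the logarithm of the weight.

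**Theorem 3** *Consider the real matrix normal model with the priors above. There are constants $\epsilon,C'>0$ such that the following holds for data sets of $m\le C'p$ observations whose entries are rationals with numerators and denominators at most $p^{C'}$ in modulus.*

*(a) Unless NP = RP, no randomised polynomial time algorithm performs (S) or (M) for the diagonal entries of $P$ and $Q$ on all such data sets. The same is true for computing the log marginal likelihood within $\epsilon p$.*

*(b) For arbitrarily large $p$ there are such data sets for which the Gibbs sampler, alternating between $P$ and $Q$, has worst-case mixing time at least $e^{\epsilon p}$. Under any coupling of this sampler, all initial states coalesce within $e^{\epsilon p}$ steps with probability at most $e^{-\epsilon p}$.*

*Proof:* Proposition 2 is uniform in $\alpha\ge1$, so it applies to the value (15). By Proposition 3, $T$ is a fixed multiple of a sum of $4Ln$ diagonal entries of $P$ and $Q$. Two cubic graphs of the same size give the same $p$ and $m$, so the ratio of their marginal likelihoods is $Z(G)/Z(G_0)$. Since $p$ is proportional to $n$, the proof of Theorem 1 gives (a).

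An update of $P$ leaves all right sites unchanged, and an update of $Q$ leaves all left sites unchanged. The proof of Theorem 2 uses only this property and invariance of the target, so it gives (b).

### 3.3 Comments (matrix normal)

(i) For the data in Theorem 3, Proposition 1 holds with $\lambda=1+2c\sum_l\|D_l\|^2$, which is polynomial in $p$. The posterior mode is therefore found to relative accuracy $\epsilon'$ in $p^{O(1)}\log(1/\epsilon')$ iterations. In contrast, the posterior mean is NP-hard to find to a fixed relative accuracy.

(ii) Adding zero observations, or zero rows and columns, only increases $\alpha$, and the construction allows any $\alpha\ge1$. So the hardness of (S) and (M) persists when $m=\lceil p^a\rceil$, for any fixed rational $a>0$.

(iii) The reduction needs a number of observations that grows with the graph, and the data are highly structured. We do not know whether the problem remains hard for a fixed number of observations. The theorems also leave open whether efficient perfect simulation is possible for typical data from the model.
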